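\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathcal L}
\newcommand{\emp}{\widehat{\mathcal L}_D}
\newcommand{\calH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of Width-Robust Learnability\\ in Mean-Field Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
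Vaintrob and H\"anni showed that, for Bayesian neural networks of fixed depth at the mean-field
scaling, four properties of a family of targets on the Boolean cube coincide: learnability from
polynomial data at infinite width, the same at polynomial width, approximation by a network of
polynomial size, and polynomial reduced entropy. Their proof analyzes the limiting posterior layer
by layer.

We give a short, self-contained proof whose estimates all take place at finite width. It rests on
one Gaussian interpolation inequality: a free energy of the later layers barely moves when the
kernel of the current layer is perturbed entrywise. A small network can therefore be built
greedily, by choosing a good wide layer, keeping a sample of its neurons, and moving on. No
mean-field equations, spectral decomposition or regularity theory for the limit are needed. The
proof also recovers pointwise compression, and it gives one polynomial sample bound for all widths
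above a polynomial threshold.
\end{abstract}

\tableofcontents
\bigskip

\section{Introduction}\label{sec:intro}

An infinitely wide network has unlimited room to store features. One may therefore ask whether it
can learn, from a modest amount of data, a function that no network of modest size computes. For
Bayesian learning at the mean-field scaling, where the output is an average over the last hidden
layer, Vaintrob and H\"anni \cite{vh2026} showed that it cannot. This paper gives a simpler proof of
their theorem.

\paragraph{The reduced entropy.}
Write the prior probability that a width-$N$ network fits a target $y$ to mean-squared error $\eps$
as $e^{-Ns_N(y,\eps)}$. The complexity measure of \cite{vh2026} is the \emph{reduced entropy}
$s_\infty=\limsup_Ns_N$. We work with $s_N$ itself and pass to the limit only at the end.

\paragraph{Main result: the equivalence, proved at finite width.}
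Theorem~\ref{thm:main} says that learnability at infinite width, learnability at polynomial width,
approximation by a small network and small $s_\infty$ all imply one another, with polynomial losses.
The main step is \emph{compression}. If $s_N(y,\eps)\le s$ at even one width $N$, then some network
of the same depth, with width and weights $O(d\,s^{2L+4}\delta^{-4})$, has error at most
$\eps+\delta$. Here $d$ is the input dimension and $L$ is the depth.

\paragraph{Relation to prior work.}
The theorem is due to Vaintrob and H\"anni, and theirs is the only earlier proof we know. We keep
their outer plan: compress a wide network, clone a narrow one, and use uniform convergence over
small networks. The cloning construction is theirs, as is the use of operator norms to make the
later layers Lipschitz. What we replace is compression, the bulk of their argument. There one passes
to the mean-field limit and splits each kernel into active and lazy directions. The active part is
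reconstructed, the lazy part is resampled by Stein's method, and a list of regularity bounds is
carried backward through the layers. For the empirical posterior the split is enlarged in a
data-dependent way. None of these steps occurs below, and no result of \cite{vh2026} is assumed.

Our tools are classical. Gaussian interpolation goes back to Slepian and Kahane
\cite{slepian1962,kahane1986}, and was applied to free energies by Guerra and Toninelli
\cite{gt2002}. The model for Lemma~\ref{lem:swap} is Chatterjee's comparison of Gaussian maxima under
entrywise perturbations of the covariance \cite{chatterjee2005}. Sampling neurons from an average is
the method of Maurey and Barron \cite{pisier1981,barron1993}, and our greedy choice of layers is the
method of conditional expectations \cite{alonspencer}. For pointwise approximation we combine minimax
with sampling, as in \cite{liptonyoung1994}.

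That the layer kernels form a Markov chain under the prior also underlies the large deviation theory
of Gaussian networks \cite{mpt2024,ptz2026}, which fixes the input set and lets $N\to\infty$. Here
there are $2^d$ inputs and the bounds must be polynomial in $d$. Wang, Wang and Ziyin \cite{wwz2026}
compress a fixed analytic network to a width that is exponential in the effective input dimension.
Related routes to generalization use compression \cite{arora2018}, description length
\cite{dg2019} and narrow teachers \cite{buzaglo2024}.

\paragraph{The engine: swapping kernels.}
Suppose the first few layers of the small network have been chosen. Complete them with wide layers
drawn from the prior, and score the partial network by the expectation of $e^{-Nt\loss}$, where
$\loss$ is the loss and $t$ is a polynomial parameter. Low reduced entropy says that the empty
network has a good score. The score is an average over the next wide layer, so some choice of that
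layer does as well. The layers after it are still Gaussian, so they see it only through its kernel.
A polynomial sample of its neurons has nearly the same kernel, entry by entry, and
Lemma~\ref{lem:swap} shows that passing to the sample costs a factor of at most $e^{3N}$. In terms of
loss this is $3/t$. Repeating the step builds the whole network. We never have to imitate a given
wide network, because the later layers are chosen only after the swap.

\paragraph{Assumptions and scope.}
The model is that of \cite{vh2026}: fixed depth, a bounded Lipschitz activation, and a Gibbs
posterior at polynomial inverse temperature. Their assumption that the activation is not a
polynomial is unnecessary for the equivalence. Their side remark that $s_\infty\le2^{O(d)}$ for every
target rests on a separate memorization lemma, which we neither use nor reprove.

\section{Setup}\label{sec:setup}

\subsection{Model and prior}

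Let $\B^d=\{\pm1\}^d$. Fix a depth $L\ge2$ and a $\kappa$-Lipschitz activation
$\phi\colon\R\to[-1,1]$, with $\kappa\ge1$. The letter $C$ denotes sufficiently large constants that
depend only on $L$ and $\kappa$. We write $|\cdot|$ for the Euclidean norm of a vector and the
Frobenius norm of a matrix, and $\norm\cdot_\infty$ for the largest absolute entry.

A network of width $N$ consists of matrices $A^1\in\R^{N\times(d+1)}$ and
$A^2,\dots,A^{L-1}\in\R^{N\times(N+1)}$, and a readout $\alpha\in\R^N$. Starting from
$u^0(x)=(x/\sqrt d,1)$, it computes
\begin{equation}\label{eq:forward}
  \zeta^\ell=A^\ell u^{\ell-1},\qquad
  u^\ell=\big(N^{-1/2}\phi(\zeta^\ell),1\big),\qquad
  f=\tfrac1N\ip{\alpha}{\phi(\zeta^{L-1})}.
\end{equation}
Under the prior $\pi^0_N$ all parameters are independent standard Gaussians. This is the model of
\cite{vh2026}, with $A^1=(\sqrt d\,W^1,b^1)$ and $A^\ell=(W^\ell,b^\ell)$ for $\ell\ge2$. A network has
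\emph{size at most $m$} if its width and the absolute values of its parameters are at most $m$. The
functions computed by such networks form a compact set $\calH_m\subset[-m,m]^{\B^d}$.

A \emph{feature map} is any $u\colon\B^d\to\R^k$, and its \emph{kernel} is
$K_u(x,x')=\ip{u(x)}{u(x')}$. A layer $A\in\R^{M\times k}$ with rows $A_i$ turns $u$ into the feature
map $u_A=(M^{-1/2}\phi(Au),1)$, whose kernel is an average over neurons:
\begin{equation}\label{eq:kernel}
  K_{u_A}(x,x')=1+\frac1M\sum_{i=1}^M\phi(A_iu(x))\,\phi(A_iu(x')).
\end{equation}

\subsection{Learning target and Gibbs posterior}

For a target $y\colon\B^d\to[-1,1]$, let $\loss(f)$ be the average of $(f-y)^2$ over $\B^d$, and put
\[
  s_N(y,\eps)=-\tfrac1N\log\pi^0_N(\loss\le\eps),\qquad
  s_\infty(y,\eps)=\limsup_{N\to\infty}s_N(y,\eps).
\]
A dataset $D$ consists of $n$ independent uniform inputs, and $\emp(f)$ is the average of $(f-y)^2$
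over $D$. The \emph{Gibbs posterior} at intensive inverse temperature $\beta\ge0$ is
\[
  d\pi^D_N\propto e^{-N\beta\emp}\,d\pi^0_N .
\]
An \emph{infinite-width posterior} $\pi^D_\infty$ is any weak limit point, as $N\to\infty$, of the law
of $f\in\R^{\B^d}$ under $\pi^D_N$. Limit points exist by Lemma~\ref{lem:density}, and the subsequence
may depend on $D$. In \cite{vh2026} the subsequential limits are further described as mixtures of
mean-field solutions. We treat every limit point, so that description is not needed. For
$N\le\infty$, the \emph{risk} of the posterior is $\E_D\E_{\pi^D_N}\loss$.

\section{Main results}\label{sec:main}

We state the equivalence for a single target, with the slack made explicit.

\begin{theorem}[Width-robust learnability]\label{thm:main}
For a target $y\colon\B^d\to[-1,1]$, an accuracy $\eps\ge0$ and a budget $p\ge1$, consider the
statements:
\begin{enumerate}[label=\textup{(\roman*)},nosep,topsep=2pt]
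\item \textup{(infinite width)} for some $n,\beta\le p$, an infinite-width posterior has risk at most
  $\eps$;
\item \textup{(polynomial width)} for some $n,\beta,N\le p$, the width-$N$ posterior has risk at most
  $\eps$;
\item \textup{(small network)} some $h\in\calH_p$ has $\loss(h)\le\eps$;
\item \textup{(reduced entropy)} $s_\infty(y,\eps)\le p$.
\end{enumerate}
Suppose one of them holds for $(\eps,p)$, with $\eps\le1$, and let $\Delta\in(0,1]$. Then all four
hold for $(\eps+\Delta,p')$, where $p'=C(pd/\Delta)^{c_L}$ and $c_L$ depends only on $L$. Moreover, a
single pair $n,\beta\le p'$ gives risk at most $\eps+\Delta$ at every width $N\ge p'$ and for every
infinite-width posterior.
\end{theorem}

\noindent For a family $(y_d)$, take $p$ polynomial in $d$, $\eps=\eps_d\to0$ and $\Delta=1/d$. The
four statements, with polynomial budgets and error $o(1)$, are then equivalent. This is the main
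theorem of \cite[\S3]{vh2026}. Constant $\eps$ and $\Delta$ give its fixed-accuracy reading
\cite[\S7.3]{vh2026}.

\paragraph{The quantitative bounds behind the equivalence.}
We also recover the compression and conservation bounds of \cite[\S3]{vh2026}, including pointwise
agreement. Suppose that, along some sequence $N\to\infty$, probability measures
$Q_N\le e^{Ns}\pi^0_N$ have weakly convergent output laws. Call any point in the support of the limit
an \emph{infinite-width function of cost $s$}. By Lemma~\ref{lem:density}, the functions produced by
Gibbs posteriors have cost $2\beta$. This includes the population posterior, where $D$ lists the
whole cube. Conditioning the prior on $\{\loss\le\eps\}$ gives, by compactness, infinite-width
functions of cost $s_\infty(y,\eps)+1$ and loss at most $\eps$.

\begin{theorem}[Compression and conservation]\label{thm:two}
Let $s\ge1$ and $\delta\in(0,1]$.
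\begin{enumerate}[label=\textup{(\alph*)},nosep,topsep=2pt]
\item \textup{(compression)} If $s_N(y,\eps)\le s$ for some $N\le\infty$, then a network of size at
  most $Cds^{2L+4}\delta^{-4}$ has loss at most $\eps+\delta$.
\item \textup{(pointwise agreement)} For every infinite-width function $f_\infty$ of cost $s$, a
  network $h$ of size at most $C(ds^{2L+4}\delta^{-4})^4$ has $\norm{h-f_\infty}_\infty\le\delta$.
\item \textup{(conservation)} If $h\in\calH_m$ and $m\ge\max(d,C)$, then
  $s_N(y,\loss(h)+1/m)\le Cm^3$ for all $m\le N\le\infty$.
\end{enumerate}
\end{theorem}

\section{The Gaussian prior and its consequences}\label{sec:prior}

A standard Gaussian $N\times k$ matrix $A$ satisfies, for $r\ge0$,
\begin{equation}\label{eq:tails}
  \Pp\big(|A|^2>N(2k+4r)\big)\le e^{-Nr},\qquad
  \Pp\big(\norm A_\op>\sqrt N+\sqrt k+\sqrt{2Nr}\big)\le e^{-Nr}.
\end{equation}
The first bound is Markov's inequality with $\E e^{|A|^2/4}=2^{Nk/2}$. The second is
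\cite[Theorem II.13]{ds2001}.

Given $s\ge1$, set $B=B(s)=3+\sqrt{2s+2\log(2L)}\le C\sqrt s$. For $1\le\ell\le L-1$ let
\[
  G_\ell=\big\{\,|\alpha|\le B\sqrt N\ \text{ and }\ \norm{A^j}_\op\le B\sqrt N\text{ for }\ell<j\le L-1\,\big\}.
\]
These events increase with $\ell$, and \eqref{eq:tails} with a union bound gives
\begin{equation}\label{eq:G}
  \pi^0_N(G_1^c)\le\tfrac12e^{-Ns}.
\end{equation}
The layers after the $\ell$th determine a function $S\colon\R^N\to\R$ with $f(x)=S(\zeta^\ell(x))$ for
all $x$. On $G_\ell$ each map $\zeta^j\mapsto\zeta^{j+1}$ with $j\ge\ell$ is $\kappa B$-Lipschitz, and
the readout is $\kappa B/\sqrt N$-Lipschitz. Hence
\begin{equation}\label{eq:S}
  |S|\le B,\qquad \operatorname{Lip}(S)\le(\kappa B)^{L-1}/\sqrt N\qquad\text{on }G_\ell .
\end{equation}

The next lemma transfers exponentially small probabilities from the prior to the posterior.

\begin{lemma}[Density bound]\label{lem:density}
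For every dataset $D$ and finite $N$, we have $\pi^D_N\le e^{2N\beta}\pi^0_N$ and
$\E_{\pi^D_N}\loss^2\le C(1+\beta)^2$. In particular the output laws are tight as $N\to\infty$.
\end{lemma}

\begin{proof}
Under the prior, $f(x)$ has mean zero and variance at most $1$, so $\E_{\pi^0_N}\emp\le2$. By Jensen's
inequality the normalizing constant of $\pi^D_N$ is at least $e^{-2N\beta}$. This proves the first
claim. With \eqref{eq:tails} it gives $\pi^D_N(|\alpha|^2/N>2+8\beta+4r)\le e^{-r}$, and the second
claim follows from $\loss\le2+2|\alpha|^2/N$. Finally, the sublevel sets of $\loss$ in $\R^{\B^d}$ are
compact.
\end{proof}

\section{Compression}\label{sec:compression}

\subsection{The kernel-swap lemma}

The following inequality is the core of the proof. The number of inputs does not appear in it.

\begin{lemma}[Kernel swap]\label{lem:swap}
For $x\in\B^d$ let $g_x\colon\R^N\to\R$ be bounded and $\lambda_x$-Lipschitz, with
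$\sum_x\lambda_x\le\Lambda\sqrt N$. Let $u,u'$ be feature maps, possibly of different dimensions, with
$\norm{K_u-K_{u'}}_\infty\le\Lambda^{-2}$. If $A,A'$ are standard Gaussian matrices with $N$ rows,
then
\[
  \E\exp\sum_xg_x(A'u'(x))\;\ge\;e^{-3N}\,\E\exp\sum_xg_x(Au(x)).
\]
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $\tilde g_x(v)=\E g_x(v+\xi/\Lambda)$, with $\xi$ standard Gaussian in $\R^N$.
This function is smooth with bounded derivatives, and integration by parts gives
$\tr\nabla^2\tilde g_x(v)=\Lambda\,\E\ip{\xi}{\nabla g_x(v+\xi/\Lambda)}$. Since $\E|\xi|\le\sqrt N$,
\[
  |\tilde g_x-g_x|\le\lambda_x\sqrt N/\Lambda,\qquad
  |\nabla\tilde g_x|\le\lambda_x,\qquad
  |\tr\nabla^2\tilde g_x|\le\Lambda\lambda_x\sqrt N .
\]
By the first bound, replacing every $g_x$ by $\tilde g_x$ changes each of the two expectations by a
factor of at most $e^N$.

\emph{Interpolation.} Take $A,A'$ independent. For $r\in[0,1]$ put
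\[
  X_x=\sqrt r\,Au(x)+\sqrt{1-r}\,A'u'(x),\qquad F=\exp\sum_x\tilde g_x(X_x),\qquad z(r)=\E F .
\]
The $N$ coordinates of $Au$ are independent Gaussian processes with covariance $K_u$, and likewise
for $A'u'$. Gaussian integration by parts therefore gives, for $0<r<1$,
\[
  z'(r)=\frac12\sum_{x,x'}(K_u-K_{u'})(x,x')\,
  \E\Big[F\Big(\ip{\nabla\tilde g_x(X_x)}{\nabla\tilde g_{x'}(X_{x'})}
  +\mathbf 1_{x=x'}\tr\nabla^2\tilde g_x(X_x)\Big)\Big].
\]
As $F>0$, this yields
\[
  |z'(r)|\le\frac1{2\Lambda^2}\Big[\Big(\sum_x\lambda_x\Big)^2+\Lambda\sqrt N\sum_x\lambda_x\Big]z(r)
  \le Nz(r).
\]
So $z(0)\ge e^{-N}z(1)$, and undoing the smoothing costs the remaining $e^{2N}$.
\end{proof}

Nearby kernels of low rank are supplied by sampling.

\begin{lemma}[Maurey sampling]\label{lem:sample}
Let $(v,w)$ be a random pair with finitely many values, where $v\in\R^T$, $|T|\le4^d$,
$\E\norm v_\infty^2\le1$ and $w\ge0$. For every integer $M\ge200d/\eta^2$ there are values
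$(v_1,w_1),\dots,(v_M,w_M)$ of the pair, with repetitions allowed, such that
\[
  \Big\lVert\frac1M\sum_jv_j-\E v\Big\rVert_\infty\le\eta,\qquad \max_jw_j\le3M\,\E w .
\]
\end{lemma}

\begin{proof}
Take independent copies of the pair and independent uniform signs $\sigma_j$. Symmetrization and the
maximal inequality for $2|T|$ sub-Gaussian variables give
\[
  \E\Big\lVert\frac1M\sum_jv_j-\E v\Big\rVert_\infty
  \le\frac2M\,\E\Big\lVert\sum_j\sigma_jv_j\Big\rVert_\infty
  \le\frac2M\sqrt{2\log(2|T|)\sum_j\E\norm{v_j}_\infty^2}
  \le2\sqrt{\frac{5d}M}\le\frac\eta3 .
\]
Also $\E\max_jw_j\le M\,\E w$. By Markov's inequality, each requirement fails with probability at
most $1/3$.
\end{proof}

\subsection{The greedy construction and the compression theorem}

We compress with respect to a slightly more general quantity than the loss. A \emph{test} is a
functional
\[
  \Psi(f)=c+\sum_{x\in\B^d}\big(a_xf(x)^2+b_xf(x)\big),\qquad\text{where }\sum_x(|a_x|+|b_x|)\le6 .
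\]
For $\loss$ and for $\emp$ the last sum is at most $3$. So the loss and the generalization gaps
$\pm(\loss-\emp)$ are tests.

\begin{theorem}[Compression]\label{thm:compress}
Let $\Psi$ be a test, $\tau\in\R$, $s\ge1$ and $\delta\in(0,1]$. If $\pi^0_N(\Psi(f)\le\tau)\ge e^{-Ns}$
for some finite $N$, then $\Psi(h)\le\tau+\delta$ for some network $h$ of size at most
\[
  m(s,\delta):=Cds^{2L+4}\delta^{-4}.
\]
\end{theorem}

\begin{proof}
Subtracting $c$ from $\Psi$ and $\tau$, assume $c=0$. Let $B=B(s)$ and
\[
  t=2(s+4L)/\delta,\qquad \Lambda=12t(\kappa B)^L,\qquad M=\lceil200d\Lambda^4\rceil .
\]
We build a network of width $M$ with parameters at most $4M\le m(s,\delta)$. For $1\le\ell\le L-1$ and
a feature map $u\colon\B^d\to\R^k$, define the \emph{score}
\[
  Z_\ell(u)=\E\big[\mathbf 1_{G_\ell}\,e^{-Nt\Psi(f)}\big].
\]
Here $f$ is computed by \eqref{eq:forward} at width $N$, starting from $u^{\ell-1}=u$, with standard
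Gaussian $A^\ell\in\R^{N\times k}$ and $A^{\ell+1},\dots,A^{L-1},\alpha$. The hypothesis and
\eqref{eq:G} give
\begin{equation}\label{eq:start}
  Z_1(u^0)\ge\tfrac12e^{-N(s+t\tau)}.
\end{equation}

\emph{Step 1: nearby kernels have nearby scores.} The event $G_\ell$ does not involve $A^\ell$. Fix the
later layers in $G_\ell$. Then $-Nt\Psi(f)=\sum_xg_x(A^\ell u(x))$ with $g_x=-Nt(a_xS^2+b_xS)$. By
\eqref{eq:S}, the $g_x$ are bounded and their Lipschitz constants sum to at most
$Nt\cdot12B\cdot(\kappa B)^{L-1}/\sqrt N\le\Lambda\sqrt N$. Apply Lemma~\ref{lem:swap} and integrate over
the later layers:
\begin{equation}\label{eq:swap}
  \norm{K_u-K_{u'}}_\infty\le\Lambda^{-2}\quad\Longrightarrow\quad Z_\ell(u')\ge e^{-3N}Z_\ell(u).
\end{equation}

\emph{Step 2: large weights contribute little.} We have $\Pp(G_\ell)\ge\frac12$, and $|\Psi(f)|\le6B^2$
on $G_\ell$. So $Z_\ell(u)\ge\frac12e^{-6NtB^2}$, while the integrand is at most $e^{6NtB^2}$. With
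$r=12tB^2+2$, an event of probability at most $e^{-Nr}$ therefore carries at most half of the score.
If $k\le M+1$ then $2k+4r\le3M$, and \eqref{eq:tails} gives
\begin{equation}\label{eq:half}
  \E\big[\mathbf 1_{|A^\ell|^2\le3MN}\,\mathbf 1_{G_\ell}\,e^{-Nt\Psi(f)}\big]\ge\tfrac12Z_\ell(u).
\end{equation}

\emph{Step 3: choose a layer, then sample it.} Let $\ell\le L-2$. Suppose the first $\ell-1$ layers of
the small network are built, and let $u$ be the feature map they compute ($u=u^0$ if $\ell=1$). Its
dimension is at most $M+1$. Condition on $A^\ell$ in \eqref{eq:half} and use $G_\ell\subset G_{\ell+1}$.
This shows that some matrix $A$ with $N$ rows satisfies
\[
  |A|^2\le3MN,\qquad Z_{\ell+1}(u_A)\ge\tfrac12Z_\ell(u).
\]
Apply Lemma~\ref{lem:sample}, with $\eta=\Lambda^{-2}$, to a uniformly random row $A_i$, taking
$v(x,x')=\phi(A_iu(x))\phi(A_iu(x'))$ and $w=|A_i|^2$. The sampled rows form a matrix $\hat A$ with $M$
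rows and entries at most $3M$ in absolute value. By \eqref{eq:kernel}, the kernels of $u_{\hat A}$ and
$u_A$ differ by at most $\Lambda^{-2}$. Take $\hat A$ as layer $\ell$. Then \eqref{eq:swap} gives
\begin{equation}\label{eq:step}
  Z_{\ell+1}(u_{\hat A})\ge\tfrac12e^{-3N}Z_\ell(u)\ge e^{-4N}Z_\ell(u).
\end{equation}

\emph{Step 4: the last hidden layer and the readout.} Let $u$ be the feature map after $L-2$ such
steps. By \eqref{eq:start}, \eqref{eq:half} and \eqref{eq:step}, there are a last hidden layer $A$ and a
readout $\alpha$, with $|A|^2\le3MN$ and $|\alpha|\le B\sqrt N$, whose output
$f=\frac1N\sum_i\alpha_i\phi(A_iu)$ satisfies
\[
  e^{-Nt\Psi(f)}\ge\tfrac12Z_{L-1}(u)\ge e^{-N(s+t\tau+4L)}.
\]
Thus $\Psi(f)\le\tau+\delta/2$. Apply Lemma~\ref{lem:sample} once more, with $\eta=\Lambda^{-2}$,
$v=\alpha_i\phi(A_iu)/B$ and $w=|A_i|^2+\alpha_i^2$. Since $\E w\le4M$, the sampled neurons complete a
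width-$M$ network $h$ with parameters at most $4M$ and $\norm{h-f}_\infty\le B/\Lambda^2$. As
$\norm{h+f}_\infty\le3B$, we get $|\Psi(h)-\Psi(f)|\le18B^2/\Lambda^2\le\delta/2$.
\end{proof}

\noindent Theorem~\ref{thm:two}(a) is the case $\Psi=\loss$. If $N=\infty$ there, use a finite width at
which $s_N(y,\eps)\le s+1$.

\subsection{Pointwise agreement}

Linear tests give approximation at every input. This subsection is not needed for
Theorem~\ref{thm:main}.

\begin{corollary}[Pointwise compression]\label{cor:pointwise}
Let $g\colon\B^d\to\R$, $s\ge1$, $\delta\in(0,1]$ and $m=m(s,\delta)$. If
$\pi^0_N(\norm{f-g}_\infty\le\delta)\ge e^{-Ns}$ for some $N$, then some network $h$ of size at most
$Cm^4$ has $\norm{h-g}_\infty\le3\delta$.
\end{corollary}

\begin{proof}
If $\sum_x|b_x|\le1$, the test $\Psi_b(f)=\sum_xb_x(f(x)-g(x))$ is at most $\delta$ on the event in the
hypothesis. By the minimax theorem and Theorem~\ref{thm:compress},
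\[
  \min_{\bar h\in\conv\calH_m}\norm{\bar h-g}_\infty=\max_b\min_{h\in\calH_m}\Psi_b(h)\le2\delta .
\]
Write a minimizer $\bar h$ as the mean of a finitely supported random $h\in\calH_m$, and apply
Lemma~\ref{lem:sample} to $v=h/m$ with $\eta=\delta/m$. We obtain $q=\lceil200dm^2/\delta^2\rceil\le Cm^3$
networks whose average is within $\delta$ of $\bar h$. Let their widths be $M_1,\dots,M_q$, and place
them side by side in a network of width $M=\sum_jM_j\le qm$. In block $j$, multiply the weights between
hidden layers by $\sqrt{M/M_j}$ and the readout by $M/(qM_j)$. The result computes the average and has
size at most $Cm^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}\textup{(b)}]
The open sup-norm ball of radius $\delta/3$ about $f_\infty$ has positive mass under the limit law. Its
$Q_N$-mass is therefore eventually bounded below, and its prior mass is eventually at least
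$e^{-N(s+1)}$. Apply Corollary~\ref{cor:pointwise}.
\end{proof}

\section{Conservation by cloning}\label{sec:cloning}

Following \cite[\S6]{vh2026}, we let a group of neurons imitate each neuron of a small teacher. Only
a few linear combinations of each neuron's weights are constrained. The event $G_1$ controls the
rest.

\begin{proof}[Proof of Theorem~\ref{thm:two}\textup{(c)}]
It suffices to treat finite $N\ge m$. Let the teacher $h$ have width $k\le m$, and mark its parameters
and fields with a star. Assign each $i\le N$ to a teacher neuron $\sigma(i)\le k$, as evenly as
possible. Then $w_j:=k|\sigma^{-1}(j)|/N$ lies in $[\frac12,2]$. Define the ideal clones
\[
  \bar\zeta^\ell_i=\zeta^{\star\ell}_{\sigma(i)},\qquad
  \bar u^\ell=\big(N^{-1/2}\phi(\bar\zeta^\ell),1\big),\qquad \bar u^0=u^0,\qquad
  \bar\alpha_i=\alpha^\star_{\sigma(i)}/w_{\sigma(i)},
\]
so that $h=\frac1N\ip{\bar\alpha}{\phi(\bar\zeta^{L-1})}$. We have $\bar u^\ell=J_\ell u^{\star\ell}$, where
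$J_0$ is the identity and, for $\ell\ge1$, the matrix $J_\ell$ has entries
$\sqrt{k/N}\,\mathbf 1_{\sigma(i)=j}$ and preserves the constant coordinate. The columns of $J_\ell$ are
orthogonal, with squared lengths in $[\frac12,2]$.

\emph{Entropy.} Let $\rho=e^{-m}$, and let $\mathcal E$ be the event that, for all $\ell,i,j$,
\[
  \big|(A^\ell J_{\ell-1})_{ij}-A^{\star\ell}_{\sigma(i)j}\big|\le\rho,\qquad|\alpha_i-\bar\alpha_i|\le\rho .
\]
These are at most $2LmN$ conditions on independent centered Gaussians with variances in $[\frac12,2]$.
Each interval has its center in $[-2m,2m]$, so each condition has probability at least
$\frac12\rho e^{-9m^2}\ge e^{-10m^2}$. Hence $\pi^0_N(\mathcal E)\ge e^{-Ns}$ with $s=20Lm^3$. With
$B=B(s)\le Cm^{3/2}$, \eqref{eq:G} gives $\pi^0_N(\mathcal E\cap G_1)\ge\frac12e^{-Ns}$.

\emph{Accuracy.} Work on $\mathcal E\cap G_1$, fix an input, and put
$e_\ell=|\zeta^\ell-\bar\zeta^\ell|/\sqrt N$ and $e_0=0$. In the decomposition
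\[
  \zeta^\ell-\bar\zeta^\ell=A^\ell(u^{\ell-1}-\bar u^{\ell-1})
  +\big(A^\ell J_{\ell-1}u^{\star,\ell-1}-\bar\zeta^\ell\big),
\]
each entry of the second term is at most $\rho\norm{u^{\star,\ell-1}}_1\le2\rho\sqrt m$ in absolute
value. So $e_\ell\le\kappa Be_{\ell-1}+2\rho\sqrt m$, and
\[
  |f-h|\le\kappa Be_{L-1}+\rho\le Cm^{2L}e^{-m}.
\]
Since $|h-y|\le m+1$, this gives $\loss(f)\le\loss(h)+1/m$ once $m\ge C$. Therefore
$s_N(y,\loss(h)+1/m)\le s+1$.
\end{proof}

\section{Learnability}\label{sec:learnability}

\subsection{From low reduced entropy to learning}

Small networks do not overfit, by the usual covering argument. Compressing the generalization gap
extends this to all but an exponentially small fraction of wide networks.

\begin{lemma}[Uniform convergence]\label{lem:uc}
Let $m\ge\max(d,2)$ and $n\ge Cm^9$. With probability at least $1-e^{-m}$ over $D$, every
$h\in\calH_m$ has $|\loss(h)-\emp(h)|\le1/m$.
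\end{lemma}

\begin{proof}
There are at most $m$ possible widths, each with at most $2Lm^2$ parameters. By induction on the
layers, moving every parameter by at most $\rho$ inside $[-m,m]$ moves the output by at most
$Cm^{2L}\rho$. A grid of mesh $m^{-C}$ thus gives $\exp(Cm^2\log m)$ members of $\calH_m$ whose squared
errors approximate every $(h-y)^2$ uniformly to within $1/(3m)$. Squared errors lie in $[0,4m^2]$. By
Hoeffding's inequality, a grid member has $|\loss-\emp|>1/(3m)$ with probability at most
$2e^{-n/(72m^6)}$. Take a union bound.
\end{proof}

\begin{theorem}[Low entropy $\Rightarrow$ learnability]\label{thm:gen}
Let $s\ge1$ and $\delta\in(0,1]$. Put $\beta=C_1s/\delta^2$, with $C_1=C_1(L,\kappa)$ large, and let
$m=m(3\beta,\delta)$ and $n\ge Cm^9$. If $\mathcal N$ is a nonempty set of finite widths with
$s_N(y,\eps)\le s$ for all $N\in\mathcal N$, then
\[
  \E_D\sup_{N\in\mathcal N}\E_{\pi^D_N}\loss\le\eps+6\delta .
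\]
\end{theorem}

\begin{proof}
Fix a dataset for which Lemma~\ref{lem:uc} succeeds, so that $|\loss-\emp|\le1/m<\delta$ on $\calH_m$.
Let $U=\{|\loss-\emp|\ge2\delta\}$. Then, at every width,
\begin{equation}\label{eq:overfit}
  \pi^0_N(U)\le2e^{-3N\beta}.
\end{equation}
Otherwise one of the tests $\Psi=\pm(\loss-\emp)$ would have $\pi^0_N(\Psi\le-2\delta)\ge e^{-3N\beta}$,
and Theorem~\ref{thm:compress} would produce $h\in\calH_m$ with $\Psi(h)\le-\delta$. By
Lemma~\ref{lem:density}, it follows that $\pi^D_N(U)\le2e^{-N\beta}$.

Let $N\in\mathcal N$. The set $\{\loss\le\eps\}\setminus U$ has prior mass at least $\frac12e^{-Ns}$, and
$\emp\le\eps+2\delta$ on it. On $\{\loss>\eps+5\delta\}\setminus U$ we have $\emp\ge\eps+3\delta$. Comparing
the Gibbs weights of these two sets gives
\[
  \pi^D_N(\loss>\eps+5\delta)\le2e^{-N(\beta\delta-s)}+2e^{-N\beta}\le4e^{-\beta\delta/2}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:density},
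$\E_{\pi^D_N}\loss\le\eps+5\delta+C\beta e^{-\beta\delta/4}$.

The remaining datasets have probability at most $e^{-m}\le e^{-\beta\delta/4}$, and for them
$\E_{\pi^D_N}\loss\le C\beta$ at every width. The total excess over $\eps+5\delta$ is thus at most
$C\beta e^{-\beta\delta/4}\le C\beta^{-2}\delta^{-3}$, which is below $\delta$ when $C_1$ is large.
\end{proof}

\subsection{The converse: from learning to low reduced entropy}

Compression needs low entropy at only one width, and the density bound supplies it.

\begin{lemma}[Learnability $\Rightarrow$ low entropy at some width]\label{lem:conv}
Suppose a posterior of finite or infinite width, at inverse temperature $\beta$, has risk at most
$\eps\le1$. Then for each $\delta\in(0,1]$ there is a finite $N$ with
$s_N(y,\eps+\delta)\le2\beta+\log(3/\delta)$.
\end{lemma}

\begin{proof}
For some dataset $D$ the posterior has mean loss at most $\eps$. By Markov's inequality it gives mass at
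least $\delta/2$ to the open set $\{\loss<\eps+\delta\}$. Hence $\pi^D_N(\loss<\eps+\delta)\ge\delta/3$ for
some finite $N$, by weak convergence if the width is infinite. Lemma~\ref{lem:density} gives
$\pi^0_N(\loss\le\eps+\delta)\ge\frac\delta3e^{-2N\beta}$.
\end{proof}

\subsection{Assembling the equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta=\Delta/9$.

\emph{Each statement gives a small network.} Under (i), (ii) or (iv) there is a finite $N$ with
$s_N(y,\eps+\delta)\le2p+\log(3/\delta)$. This is Lemma~\ref{lem:conv} in the first two cases and follows
from the definition of $s_\infty$ in the last. Theorem~\ref{thm:compress} then gives $h\in\calH_m$ with
$\loss(h)\le\eps+2\delta$ and $m$ polynomial in $pd/\Delta$. Under (iii) such an $h$ is given. Increase
$m$ to an integer at least $\max(d,C,1/\delta)$.

\emph{A small network gives each statement.} The network $h$ witnesses (iii). By
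Theorem~\ref{thm:two}(c), $s_N(y,\eps+3\delta)\le Cm^3$ for all $m\le N\le\infty$, which gives (iv).
Theorem~\ref{thm:gen} now supplies $n$ and $\beta$, polynomial in $m$, with
\[
  \E_D\sup_{m\le N<\infty}\E_{\pi^D_N}\loss\le\eps+9\delta=\eps+\Delta .
\]
This proves (ii), at width $m$ and at every larger width. Since $\loss$ is continuous and nonnegative,
every weak limit point satisfies $\E_{\pi^D_\infty}\loss\le\sup_{m\le N<\infty}\E_{\pi^D_N}\loss$, and (i)
follows. The degrees of all the polynomials depend only on $L$.
\end{proof}

\begin{remark}[Degrees]
Starting from (iv), each of the other three statements holds with degree $O(L)$, as in \cite{vh2026}.
For (iii) this is Theorem~\ref{thm:two}(a). For (i), apply Theorem~\ref{thm:gen} directly with
$s=p+1$. For (ii) only the single width $N=m$ matters, and the proof of Theorem~\ref{thm:gen} runs with
the class $\calH_{CN\beta}$. Indeed, the network itself lies in that class outside an event of prior
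mass $e^{-3N\beta}$, which gives \eqref{eq:overfit} without a second compression.
\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Why the mean-field scaling suits the argument.}
With a $1/N$ readout, the output is $O(N^{-1/2})$-Lipschitz in each preactivation vector. The exponent
$Nt\Psi$ then has a gradient of order $\sqrt N$, and both terms in the interpolation formula are of
order $N$. This is also the order of the logarithm of the prior mass. So $N$ cancels from every
comparison, and the size of the compressed network does not depend on it.

\paragraph{Intermediate widths.}
Vaintrob and H\"anni leave super-polynomial finite widths to a companion paper, because their
compression uses propagation of chaos in the limit. Theorem~\ref{thm:compress} holds at each finite
$N$. These widths therefore need no separate treatment here, and the last sentence of
Theorem~\ref{thm:main} covers them.

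\paragraph{What the mean-field picture adds.}
Our small network is obtained by an existence argument, and its hidden features need not resemble
those of a posterior sample. The active--lazy decomposition of \cite{vh2026} addresses a finer
question, namely which directions of each layer respond to the data. The equivalence and the
pointwise agreement of outputs can both be proved without answering it.

\end{document}
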